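# Conditional Independence and a Hammersley–Clifford Theorem for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction models for compositional data come with a graph, but the sum constraint rules out the conditional independences that a graph ordinarily encodes. We ask what the missing edges say about the distribution, and whether what they say characterizes the model. If a density on the simplex factorizes over a graph, then separated blocks are independent given the remaining parts and the block totals. We determine exactly the graphs for which the converse holds. The answer is the same for positive continuous densities and for counts with a fixed total of at least four, and it can be decided in polynomial time. For $m\ge 3$ parts, the converse holds for all graphs of maximum degree at most $d$ if and only if $m\ge 3d+4$. We also give sharp conditions under which the graph is identifiable. As an application, we obtain a conditional independence interpretation of the zeros in the interaction matrix of every sparse power interaction model.

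## 1 Introduction

Vectors of proportions, such as the mineral contents of a rock or the relative abundances of taxa in a microbiome sample, are modeled by distributions on the probability simplex
$$\Delta=\{x\in\mathbb R^m: x\succ 0,\ \mathbf 1^\top x=1\}.$$
Extending a class of Aitchison (1985), Yu et al. (2021) propose the *power interaction models*, or *$a$-$b$ models*, with densities
$$p_{\eta,\mathbf K}(x)\propto\exp\Big(-\frac1{2a}{x^a}^\top\mathbf K x^a+\frac1b\eta^\top x^b\Big),\qquad x\in\Delta. \tag{1.1}$$
Here $a,b\ge0$, with the conventions $x^0\equiv\log x$ and $1/0\equiv1$. They estimate the support of $\mathbf K=(\kappa_{jk})$ and display it as a graph. They also point out that this graph lacks its usual meaning: given the other parts, $X_j$ and $X_k$ determine each other, whatever the value of $\kappa_{jk}$. They give a conditional independence reading only for the additive logistic normal submodel, in terms of log-ratios.

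This raises a question about the graph itself. *Do its missing edges express conditional independences that make no reference to $a$, $b$ or $\mathbf K$, and do these characterize the densities that factorize over the graph?* On product spaces the answer is the Hammersley–Clifford theorem.

The first half of the question has a simple answer. If $A,B,S$ partition the parts and no edge joins $A$ to $B$, then factorization implies
$$X_A\perp\!\!\!\perp X_B\ \Big|\ X_S,\ \sum_{j\in A}X_j. \tag{1.2}$$
The converse is the subject of this paper. It fails for some graphs, including arbitrarily large decomposable ones. Our main result characterizes the graphs for which it holds. These include all bounded-degree graphs once $m$ is large enough, which is the regime of high-dimensional applications.

Independence concepts for proportions go back to Connor and Mosimann (1969) and are surveyed by Aitchison (1982). Products of univariate functions on the simplex, which correspond to the graph without edges, were studied under the name F-independence by Darroch (1971) and Darroch and James (1974). We claim no novelty for that case. Conditioning on the total in a region is the defining idea of canonical Gibbs measures (Georgii, 1979), where the potential is given in advance. Bannai et al. (2020) study the related problem of integrating local closed forms under conservation laws on infinite graphs.

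For compositional covariates, Bhaduri et al. (2025) avoid the degeneracy of conditional independence by freeing two parts at a time. They identify the Markov boundary of an external response, and our Lemma 1(b) uses the same device on both sides of an independence statement. Hentschel and Engelke (2026) define graphical models for compositions within the logistic normal family. Work on factorization under hard constraints, such as Geiger et al. (2006) and Chandgotia (2017), starts from the ordinary Markov property, which does not hold here. To our knowledge, the converse to (1.2) has not been studied for general graphs.

**Outline of the Paper.** Section 2 introduces the Markov property for simplex domains. Section 3 characterizes the graphs for which it is equivalent to factorization, derives the threshold for sparse graphs, and treats identifiability. Section 4 applies the results to the models (1.1), and Section 5 concludes. All proofs are in Appendix A.

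**Notation.** Let $V=\{1,\dots,m\}$, and let $e_1,\dots,e_m$ be the unit vectors. Write $s_A(x)=\sum_{j\in A}x_j$ and $s=s_V$. Let $T_A$ be the space of vectors supported on $A$ with sum zero, and let $T=T_V$. The derivative in direction $u$ is $D_u$, and $D_{ij}=\partial_i-\partial_j$. The set of count vectors with total $N$ is $\Lambda_N=\{n\in\mathbb Z_{\ge0}^m:s(n)=N\}$.

Throughout, $G$ is a simple graph on $V$ and $H$ is its complement. Thus $ij\in H$ means that $i\neq j$ are not adjacent in $G$. The set of $H$-neighbors of $k$ is $H(k)$. Cliques are cliques of $G$ and need not be maximal. A *clique sum* is a function $\sum_C f_C(x_C)$, with $C$ ranging over cliques.

## 2 Markov Properties for Compositional Data

### 2.1 Product Domains

On a product space, a positive continuous density has a clique sum as its logarithm if and only if $X_A\perp\!\!\!\perp X_B\mid X_S$ whenever $S$ separates $A$ from $B$ (Hammersley and Clifford, 1971; Lauritzen, 1996, Theorem 3.9). This holds for every graph. The standard proof uses Möbius inversion (Grimmett, 1973), resetting subsets of the coordinates to reference values. That operation leaves the simplex.

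### 2.2 Simplex Domains

Let $X$ have either a positive continuous density $p$ on $\Delta$ or a positive probability mass function $p$ on $\Lambda_N$. The second case allows parts that are exactly zero.

**Definition 1.** The vector $X$ is *Markov with respect to $G$* if (1.2) holds for every partition $V=A\cup B\cup S$ with no edge of $G$ between $A$ and $B$. The function $p$ *factorizes according to $G$* if $\log p$ is a clique sum. On $\Delta$ we require each $f_C$ to be continuous on $\{x_C:x\in\Delta\}$.

The total in (1.2) cannot be omitted. It is a function of $X_A$ and also a function of $(X_B,X_S)$. It is therefore determined by any conditioning variables that include $X_S$ and make $X_A$ and $X_B$ independent.

On $\Lambda_N$, factorization says precisely that $X$ has the law of a positive Markov random field on $\{0,\dots,N\}^m$ conditioned on its total.

A *tetrad* $(ij\,|\,kl)$ consists of four distinct vertices with $ik,il,jk,jl\in H$. Tetrads play the role that nonadjacent pairs play on product domains.

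**Lemma 1.** *Let $f=\log p$. The following are equivalent, and they hold if $p$ factorizes according to $G$.*

*(a) $X$ is Markov with respect to $G$.*

*(b) For every tetrad, (1.2) holds with $A=\{i,j\}$ and $B=\{k,l\}$.*

*(c) For every tetrad and all $u\in T_{\{i,j\}}$, $v\in T_{\{k,l\}}$,*
$$f(x+u+v)-f(x+u)-f(x+v)+f(x)=0 \tag{2.1}$$
*whenever the four points lie in the sample space.*

We call any function satisfying (c) a *Markov function*. For smooth $f$ on $\Delta$, this means that $D_{ij}D_{kl}f=0$ for all tetrads.

## 3 Factorization on the Probability Simplex

### 3.1 General Graphs

Let $V'$ be the set of vertices that are not adjacent in $G$ to all others, and let $H'$ be the restriction of $H$ to $V'$. Consider two linear conditions on the graph.

**(G1)** If weights $w_{ij}=w_{ji}$ on the edges of $H$ satisfy
$$w_{ik}+w_{jl}=w_{il}+w_{jk}\quad\text{for all tetrads }(ij\,|\,kl), \tag{3.1}$$
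then there is a vector $z$ with $w_{ij}=z_i+z_j$ for all $ij\in H$.

**(G2)** If a skew-symmetric matrix $\alpha\in\mathbb R^{V'\times V'}$ satisfies
$$2\alpha_{ij}=\alpha_{jk}+\alpha_{ki}\quad\text{for all }k\in V'\text{ and }i,j\in H(k), \tag{3.2}$$
then $\alpha=0$.

**Theorem 2 (Hammersley–Clifford on the simplex).** *For any graph $G$, the following are equivalent.*

*(I) Every positive continuous density on $\Delta$ that is Markov with respect to $G$ factorizes according to $G$.*

*(II) For every $N\ge1$, every positive distribution on $\Lambda_N$ that is Markov with respect to $G$ factorizes according to $G$.*

*(III) The statement in (II) holds for some $N\ge4$.*

*(IV) Either $H'$ is complete bipartite, or both (G1) and (G2) hold.*

*If these statements fail, then (I) has a counterexample whose log-density is a polynomial of degree at most four.*

We call $G$ *admissible* if it satisfies (I)–(IV). Conditions (G1) and (G2) are rank conditions on integer systems with $O(m^2)$ unknowns and $O(m^4)$ equations. Admissibility can thus be decided in polynomial time.

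The two conditions enter the proof as follows. The Hessian of a function on $\Delta$ is defined only up to adding a matrix $z\mathbf 1^\top+\mathbf 1z^\top$. Condition (G1) lets us choose, at each point, a version that vanishes on $H$. Condition (G2) ensures that these versions form the Hessian of a single function defined below the simplex, where Möbius inversion is available.

*Remark 1.* By the duality between polynomials and differential operators, Theorem 2 also has an algebraic form. The graph $G$ is admissible exactly when the tetrad products $(\xi_i-\xi_j)(\xi_k-\xi_l)$ generate the vanishing ideal of the vectors $\xi$ that are constant outside some clique. For the graph without edges and $m\ge4$, this is the known fact that the Specht ideal of shape $(m-2,2)$ is radical (Yanagawa, 2021).

### 3.2 Sparse Graphs

A set of vertices *dominates* $G$ if every other vertex is adjacent to one of its members. Equivalently, its members have no common $H$-neighbor.

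**Theorem 3 (Sharp sparsity threshold).** *If no set of at most three vertices dominates $G$, then $G$ is admissible. For $m\ge3$ and $d\ge0$, all graphs on $m$ vertices with maximum degree at most $d$ are admissible if and only if*
$$m\ge3d+4.$$

The obstruction below the threshold is easy to describe. Let $G$ consist of three disjoint cliques $A_1,A_2,A_3$. Every positive continuous density that depends only on the three totals is Markov, but $p(x)\propto\exp\{s_{A_1}(x)^2s_{A_2}(x)\}$ does not factorize.

Graphs with small dominating sets may or may not be admissible, and Theorem 2 decides such cases.

**Corollary 4.** *The cycle of length $m\ge4$ is admissible if and only if $m\ge7$.*

### 3.3 Identifiability

If $G$ is not complete and $p$ factorizes on $\Delta$, then the clique sum $F=\sum_Cf_C(x_C)$ is defined on the whole solid simplex
$$\mathcal U=\{x\in\mathbb R^m:x\succ0,\ s(x)\le1\}.$$
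We call $F$ a *potential* of $p$. It is the log-kernel of a random field before the total is fixed. Adding $c(1-s)$ to $F$ is an exponential tilt, which fixing the total cannot detect.

**Theorem 5 (Identifiability).** *Let $p$ be a positive continuous density on $\Delta$.*

*(a) Suppose $p$ factorizes according to a noncomplete graph $G$. Its potential is unique up to adding a multiple of $1-s$ if and only if every connected component of $H$ contains an odd cycle.*

*(b) Let $d\ge1$ and $m\ge4d+3$. If $p$ is Markov with respect to graphs $G_1$ and $G_2$ of maximum degree at most $d$, then $p$ factorizes according to $G_1\cap G_2$. Hence there is a smallest graph of maximum degree at most $d$ for which $p$ is Markov.*

*(c) For every even $d\ge2$, both conclusions of (b) can fail when $m=4d+2$.*

## 4 Conditional Independence in Power Interaction Models

Let $X$ have a proper density (1.1) with $\mathbf K$ symmetric. Let $G_{\mathbf K}$ be the graph of the nonzero off-diagonal entries of $\mathbf K$.

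**Theorem 6 (Meaning of the interaction graph).** *For all $a,b\ge0$, the vector $X$ is Markov with respect to $G_{\mathbf K}$. Moreover:*

*(a) If $a\ne1$ and $A,B$ are disjoint sets with at least two elements each, then (1.2) holds if and only if $\mathbf K_{AB}=0$.*

*(b) Suppose $G_{\mathbf K}$ has maximum degree at most $d$, where $d\ge1$ and $m\ge4d+3$. Then $G_{\mathbf K}$ is the smallest graph in Theorem 5(b). For fixed $a$, the off-diagonal entries of $\mathbf K$ are identifiable among matrices satisfying this degree bound.*

Part (b) includes the truncated Gaussian case $a=1$, which is an exception in the identifiability theorem of Yu et al. (2021, Theorem 2). The ambiguity $z\mathbf 1^\top+\mathbf 1z^\top$ in that case also arises for basis covariance matrices, where it is likewise removed by sparsity (Cao et al., 2019).

**Corollary 7.** *Let $a\neq1$, and let $G_{\mathbf K}$ have maximum degree $d$ with $m\ge2d+4$. For $i\ne k$, we have $\kappa_{ik}=0$ if and only if there are two further parts $j,l$ such that*
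$$\frac{X_i}{X_i+X_j}\ \perp\!\!\!\perp\ \frac{X_k}{X_k+X_l}\ \ \Big|\ \ X_i+X_j,\ X_k+X_l,\ X_{V\setminus\{i,j,k,l\}}.$$

## 5 Discussion

A missing edge in a compositional interaction model concerns how mass is divided: the split of one subtotal carries no information about the split of another, given those subtotals and all remaining parts. For admissible graphs, these statements characterize factorization without parametric assumptions. When $m\ge4d+3$, the sparse graph estimated by regularized score matching in a correctly specified $a$-$b$ model is therefore a conditional independence graph, defined in the same way for all $a$ and $b$.

Our results concern population distributions, and we have not studied finite-sample tests of (1.2). It would also be interesting to find the analogue of Theorem 2 under several linear constraints, as for tables with fixed margins.

## A Proofs

We repeatedly use two elementary facts. First, a skew-symmetric matrix vanishes as a bilinear form on $T$ if and only if its entries have the form $c_i-c_j$. Second, join two vertices when they have a common $H$-neighbor. The resulting graph is connected on each nonbipartite component of $H$, and on each side of a bipartite component.

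### A.1 Preliminaries

**Proof of Lemma 1.** Given $X_S$ and $s_A(X)$, the pair $(X_A,X_B)$ ranges over a product of two simplices, with conditional density proportional to $p$. So (1.2) holds if and only if (2.1) holds for all $u\in T_A$ and $v\in T_B$. On $\Delta$, continuity removes the exceptional null sets. This proves (a)$\Rightarrow$(b)$\Leftrightarrow$(c).

Any two points of a simplex are connected within it by finitely many transfers of mass between two coordinates. Telescoping in both factors gives (c)$\Rightarrow$(a). Finally, no clique meets both $\{i,j\}$ and $\{k,l\}$, so every clique sum satisfies (c). ∎

The next lemma links counts to polynomials. Embed $\Lambda_N$ in $\Delta$ by $\iota(n)=(n+\mathbf 1)/(N+m)$.

**Lemma 8.** *Let $N\ge1$. The map $P\mapsto P\circ\iota$ is a bijection from polynomial functions of degree at most $N$ on $\Delta$ to functions on $\Lambda_N$. The function $P$ is Markov if and only if $P\circ\iota$ is. If $P$ or $P\circ\iota$ is a clique sum, then $P=\sum_CP_C(x_C)$ on $\Delta$ for polynomials $P_C$ of degree at most $N$.*

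*Proof.* For $n\in\Lambda_N$, the polynomial $\prod_j\binom{y_j}{n_j}$ has degree $N$ and restricts to the indicator of $n$ on $\Lambda_N$. Hence the map is onto. Both spaces have dimension $\binom{N+m-1}{N}$, so it is bijective.

Applying this interpolation to the vector $(n_C,N-s_C(n))$ shows that each function of $n_C$ agrees on $\Lambda_N$ with a polynomial in $n_C$ of degree at most $N$. Injectivity then gives the last assertion.

If $P$ is Markov, so is $\hat P=P\circ\iota$. The converse is trivial for $N=1$. For $N\ge2$, suppose $\hat P$ is Markov on $\Lambda_N$ and fix a tetrad. The polynomial
$$\hat P(y+e_i+e_k)-\hat P(y+e_i+e_l)-\hat P(y+e_j+e_k)+\hat P(y+e_j+e_l)$$
on $\{s(y)=N-2\}$ has degree at most $N-2$ and vanishes on $\Lambda_{N-2}$. It is therefore zero. By telescoping, $\hat P$ satisfies (2.1) for all integer multiples of $e_i-e_j$ and $e_k-e_l$. As it is a polynomial, the same holds for all real multiples. ∎

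For $0\le\varepsilon<1/m$, define the compact sets
$$\mathcal U_\varepsilon=\{x\succeq\varepsilon\mathbf 1:s(x)\le1\},\qquad\Delta_\varepsilon=\{x\succeq\varepsilon\mathbf 1:s(x)=1\}.$$
Call a function $F$ on $\mathcal U$ or $\mathcal U_\varepsilon$ *$G$-additive* if
$$F(x+re_i+te_j)-F(x+re_i)-F(x+te_j)+F(x)=0 \tag{A.1}$$
whenever $ij\in H$ and the four points lie in the domain. Clique sums are $G$-additive.

**Lemma 9.** *Let $G$ be noncomplete. Every continuous $G$-additive function $F$ on $\mathcal U$ is a clique sum of continuous functions $F_C$. These can be chosen to depend linearly and continuously on $F$, for locally uniform convergence.*

*Proof.* Choose $\varepsilon_n\downarrow0$ with $\varepsilon_1<1/m$, and put $K_{n,C}=\{x_C:x\in\mathcal U_{\varepsilon_n}\}$. For a function $E$, define
$$[E]_{n,C}(x_C)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}E(x_B,\varepsilon_n\mathbf 1_{V\setminus B}).$$
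Möbius inversion gives $E=\sum_{C\subseteq V}[E]_{n,C}$. Suppose $E$ is $G$-additive on $\mathcal U_{\varepsilon_n}$, or is a clique sum on $\mathbb R^m$. Then the terms for non-cliques vanish on that domain, because they are alternating sums of differences (A.1).

Extend $[F]_{n,C}$ from the compact convex set $K_{n,C}$ to $\mathbb R^C$ by composing with the nearest-point projection. Summing over cliques gives a continuous clique sum $\Phi_n$ on $\mathbb R^m$ that equals $F$ on $\mathcal U_{\varepsilon_n}$. Set
$$F_C=[\Phi_1]_{1,C}+\sum_{n\ge1}[\Phi_{n+1}-\Phi_n]_{n,C}.$$
The $n$th term of the series vanishes on $K_{n,C}$. Every compact subset of $\{x_C:x\in\mathcal U\}$ lies in $K_{n,C}$ for all large $n$, so the series is locally finite. On $\mathcal U$ we obtain $\sum_CF_C=\lim_n\Phi_n=F$.

On each compact set, $F_C$ is a fixed finite linear combination of compositions of $F$ with continuous maps into a compact subset of $\mathcal U$. This proves the last assertion. ∎

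If $F$ is $G$-additive, then (A.1) shows that $F(y+\rho e_k)-F(y)$ is unchanged when a coordinate in $H(k)$ is lowered or raised. Suppose $y'$ arises from $y$ by a transfer of mass between $i,j\in H(k)$. Lowering one coordinate and then raising the other gives
$$F(y')-F(y)=F(y'+\rho e_k)-F(y+\rho e_k),\qquad\rho=1-s(y). \tag{A.2}$$
Both points on the right have total one.

**Lemma 10.** *Let $H$ be connected and nonbipartite. If $F$ is continuous and $G$-additive on $\mathcal U_\varepsilon$ with $F(\varepsilon\mathbf 1)=0$, then*
$$\max_{\mathcal U_\varepsilon}|F|\le10m\max_{\Delta_\varepsilon}|F|.$$

*Proof.* After translating and rescaling we may take $\varepsilon=0$. Write $\mu=\max_{\Delta_0}|F|$ and $\varphi(r)=F(re_1)$. Along a spanning tree of the common-neighbor graph, $m-1$ transfers move all the mass of $y$ to vertex 1. By (A.2),
$$|F(y)-\varphi(s(y))|\le2(m-1)\mu.$$
Apply (A.1) at $x=(r-t)e_1$ with both steps equal to $t$. For $0\le r-t\le r+t\le1$, this gives
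$$|\varphi(r+t)-2\varphi(r)+\varphi(r-t)|\le8(m-1)\mu.$$
The function $\psi(r)=\varphi(r)-r\varphi(1)$ obeys the same bound and vanishes at 0 and 1. Choose $r$ to maximize $|\psi|$, and take $t=\min(r,1-r)$. Then $2|\psi(r)|\le8(m-1)\mu+|\psi(r)|$. Since $|\varphi(1)|\le\mu$, we conclude that $|F|\le\{10(m-1)+1\}\mu$. ∎

### A.2 Proof of Theorem 2

The central step is the following extension result.

**Lemma 11.** *Suppose that $V'=V$ and that (G1) and (G2) hold. Then $H$ is nonbipartite and has diameter at most two. Every smooth Markov function $f$ on $\Delta$ extends to a smooth $G$-additive function on $\mathcal U$.*

*Proof.* Equations (3.2) involve only pairs at $H$-distance at most two. Any other entry of $\alpha$ would be free, so (G2) forces the diameter bound. If $H$ were bipartite with one side $A$, then $\alpha_{ij}=1_A(i)-1_A(j)$ would be a nonzero solution of (3.2).

*Step 1: a Hessian that vanishes on $H$.* Extend $f$ to the positive orthant by $\tilde f(x)=f(x/s(x))$. At each $x\in\Delta$, the weights $\partial_i\partial_j\tilde f(x)$ satisfy (3.1). By (G1), they equal $z_i(x)+z_j(x)$ on $H$. The linear map $z\mapsto(z_i+z_j)_{ij\in H}$ is injective because $H$ is connected and nonbipartite. Hence $z$ is smooth.

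The symmetric matrix $M=\nabla^2\tilde f-z\mathbf 1^\top-\mathbf 1z^\top$ then satisfies, on $\Delta$,
$$M_{ij}=0\quad(ij\in H),\qquad u^\top Mv=D_uD_vf\quad(u,v\in T).$$
Define one-forms on $\Delta$ by $\omega_k(v)=(Mv)_k$ for $v\in T$. Since $\omega_k-\omega_l=\mathrm d(D_{kl}f)$, the two-form $\Omega=\mathrm d\omega_k$ does not depend on $k$.

*Step 2: $\Omega=0$.* Extend $M$ by $M(x/s(x))$, and fix a point of $\Delta$. For every $k$, the skew-symmetric matrix with $(i,j)$ entry $\partial_iM_{kj}-\partial_jM_{ki}$ represents $\Omega$ on $T$. Fix one skew-symmetric representative $J$. There is then a matrix $R$ with
$$\partial_iM_{kj}-\partial_jM_{ki}=J_{ij}+R_{ki}-R_{kj}\quad\text{for all }i,j,k. \tag{A.3}$$

Sum (A.3) over the cyclic permutations of $(i,j,k)$. The left side cancels because $M$ is symmetric. Thus $E=J+R-R^\top$ satisfies $E_{ij}+E_{jk}+E_{ki}=0$, so $E_{ij}=c_i-c_j$ with $c_i=E_{i1}$. Subtracting $c_k$ from each entry of row $k$ of $R$ preserves (A.3) and makes $E=0$. Write the new matrix as $R=\sigma+\beta$, with $\sigma$ symmetric and $\beta$ skew-symmetric. Then $J=-2\beta$.

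For $i,j\in H(k)$, the left side of (A.3) vanishes, so
$$2\beta_{ij}=R_{ki}-R_{kj}. \tag{A.4}$$
For a tetrad $(ij\,|\,kl)$, apply (A.4) to the pair $i,j$ and to the pair $k,l$:
$$R_{ki}-R_{kj}=R_{li}-R_{lj},\qquad R_{ik}-R_{il}=R_{jk}-R_{jl}.$$
Adding these equations shows that $\sigma$ satisfies (3.1). By (G1), $\sigma_{ij}=\zeta_i+\zeta_j$ on $H$ for some $\zeta$. Equation (A.4) becomes
$$2\beta_{ij}-\beta_{jk}-\beta_{ki}=\zeta_i-\zeta_j.$$
Consequently $\alpha_{ij}=\beta_{ij}-(\zeta_i-\zeta_j)/3$ solves (3.2), and it is zero by (G2). So $J_{ij}=-\frac23(\zeta_i-\zeta_j)$, which vanishes as a form on $T$.

*Step 3: integration.* As $\Delta$ is convex, $\omega_m=\mathrm dg_m$ for a smooth function $g_m$. Put $g_k=g_m+D_{km}f$, so that $\mathrm dg_k=\omega_k$. For $i,j\in H(k)$ we have $D_{ij}g_k=M_{ki}-M_{kj}=0$. Hence $g_k$ depends only on the coordinates outside $H(k)$.

Extend $g_k$ to $\mathcal U$ by
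$$g_k(x)=g_k(x^{(j)}),\qquad x^{(j)}=x+(1-s(x))e_j,\qquad j\in H(k).$$
The set $H(k)$ is nonempty, and the value does not depend on the choice of $j$. The chain rule gives
$$\partial_ig_k(x)=M_{ki}(x^{(j)})-M_{kj}(x^{(j)})=M_{ki}(x^{(j)}).$$
If $ik\in H$, then $\partial_ig_k=\partial_kg_i=0$. Otherwise $i$ and $k$ have a common $H$-neighbor $j$, and using this $j$ for both gives $\partial_ig_k=\partial_kg_i$.

Since $\mathcal U$ is convex, $(g_1,\dots,g_m)=\nabla F$ for a smooth function $F$. It is $G$-additive because $\partial_i\partial_kF=0$ for $ik\in H$. On $\Delta$ we have $D_{kl}F=g_k-g_l=D_{kl}f$, so $F=f$ there after adding a constant. ∎

**Proof of (IV)$\Rightarrow$(I).** We show that every continuous Markov function $f$ on $\Delta$ is a clique sum of continuous functions. In Cases 1 and 2, the summands depend linearly and continuously on $f$.

*Case 1: $V'=V$ and $H$ is complete bipartite.* Its sides $A$ and $B$ are cliques. Let $\bar x_A=s_A(x)\mathbf 1_A/|A|$, and define $\bar x_B$ likewise. As in the proof of Lemma 1, (2.1) holds on $T_A\times T_B$. Therefore
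$$f(x_A,x_B)=f(x_A,\bar x_B)+f(\bar x_A,x_B)-f(\bar x_A,\bar x_B).$$
Because $s_A+s_B=1$, the first term is a function of $x_A$ and the other two are functions of $x_B$.

*Case 2: $V'=V$ and (G1), (G2) hold.* Fix $0<\varepsilon<1/(2m)$. For $\delta<\varepsilon/2$, convolve $f$ with a smooth probability kernel supported on $\{u\in T:\|u\|_\infty\le\delta\}$. The result $f_\delta$ is smooth and Markov on $\{x\in\Delta:x\succ\frac\varepsilon2\mathbf 1\}$, which is a translated and rescaled copy of $\Delta$.

Lemma 11 provides a $G$-additive function $F_\delta$ on $\mathcal U_\varepsilon$ that equals $f_\delta$ on $\Delta_\varepsilon$. Add a multiple of $1-s$ so that $F_\delta(\varepsilon\mathbf 1)=0$. As $\delta\to0$, the functions $f_\delta$ converge to $f$ uniformly on $\Delta_\varepsilon$. By Lemma 10, the $F_\delta$ converge uniformly to a continuous $G$-additive extension of $f|_{\Delta_\varepsilon}$.

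Add another multiple of $1-s$ so that this extension $F^\varepsilon$ vanishes at $\mathbf 1/(2m)$. Lemma 10 shows that an extension with this normalization is unique, and that
$$\max_{\mathcal U_\varepsilon}|F^\varepsilon|\le30m\max_{\Delta_\varepsilon}|f|.$$
The functions $F^\varepsilon$ thus agree on their common domains. They define a continuous $G$-additive function on $\mathcal U$ that depends linearly and continuously on $f$. Now apply Lemma 9.

*Case 3: $Z=V\setminus V'$ is nonempty.* If $Z=V$, then $G$ is complete and there is nothing to prove. Otherwise, for fixed $x_Z$ define
$$f^{x_Z}(y)=f\big((1-s_Z(x))y,\ x_Z\big)$$
on the open simplex in $\mathbb R^{V'}$. This is a Markov function for the graph induced on $V'$, to which Case 1 or Case 2 applies. It varies continuously with $x_Z$. Hence $f^{x_Z}(y)=\sum_Cf_C^{x_Z}(y_C)$ over cliques $C\subseteq V'$, with summands jointly continuous in $(y_C,x_Z)$. Substitute $y_C=x_C/(1-s_Z(x))$, and note that $C\cup Z$ is a clique. ∎

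**Proof of (I)$\Rightarrow$(II)$\Rightarrow$(III).** By Lemma 8, a Markov function on $\Lambda_N$ equals $P\circ\iota$ for a Markov polynomial $P$. Applying (I) to the density proportional to $e^P$ shows that $P$, and hence $P\circ\iota$, is a clique sum. The second implication is trivial. ∎

**Proof of (III)$\Rightarrow$(IV) and of the last assertion.** Suppose (IV) fails. By Lemma 8, it suffices to find a Markov polynomial of degree at most four that is not a clique sum on $\Delta$.

We first record a necessary condition. Let $P$ be a homogeneous polynomial of degree $r$ on $\mathbb R^m$ that is a clique sum on $\Delta$. By Lemma 8, $P-\sum_CP_C$ is divisible by $s-1$ for some polynomials $P_C(x_C)$ of degree at most $r$. Taking the terms of degree $r$ gives a homogeneous polynomial $q$ of degree $r-1$, possibly zero, such that
$$\partial_i\partial_j(P-sq)=0\quad\text{for all }ij\in H. \tag{A.5}$$

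*Case 1: (G1) fails for weights $w$.* The polynomial $P=\sum_{ij\in H}w_{ij}x_ix_j$ is Markov by (3.1). Equation (A.5) would give $w_{ij}=\partial_iq+\partial_jq$, contrary to the choice of $w$.

*Case 2: $H'$ is disconnected.* Let $A$ be a component and put $P=s_A^4$. Every tetrad lies in one component of $H$, so $P$ is Markov. Choose $H$-edges $ij$ inside $A$ and $kl$ outside $A$. Each clique omits one of $i,j$ and one of $k,l$. The operator $D_{ik}D_{il}D_{jk}D_{jl}$ therefore annihilates every polynomial clique sum, but it maps $P$ to 24.

*Case 3: $H'$ is connected and not complete bipartite, and (G2) fails.* Let
$$W=\operatorname{span}\{e_i-e_j: i,j\in H(k),\ k\in V'\}.$$
We claim that some solution $\alpha$ of (3.2) is nonzero as a bilinear form on $W$.

If $H'$ is nonbipartite, then $W=T_{V'}$ and any nonzero solution will do. Indeed, a solution that vanishes on $W$ has entries $c_i-c_j$. Then (3.2) gives $c_i=c_j$ for all pairs with a common $H$-neighbor, so the solution is zero.

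If $H'$ is bipartite, choose $i,j$ on opposite sides with $ij\notin H$. Their distance is at least three, so $\alpha=e_ie_j^\top-e_je_i^\top$ solves (3.2). For $i'\in H(j)$ and $j'\in H(i)$, the vectors $e_i-e_{i'}$ and $e_j-e_{j'}$ lie in $W$, and $(e_i-e_{i'})^\top\alpha(e_j-e_{j'})=1$. This proves the claim.

Define a cubic form $P$ in $x_{V'}$ by
$$\partial_h\partial_i\partial_jP=\alpha_{hi}+\alpha_{hj}\qquad(ij\in H,\ h\in V'),$$
with all other third derivatives equal to zero. To check consistency, suppose a triple of indices contains two different $H$-edges $ki$ and $kj$. The two prescribed values are $\alpha_{jk}+\alpha_{ji}$ and $\alpha_{ik}+\alpha_{ij}$, and they agree by (3.2). For any tetrad, the four terms of $\partial_hD_{ij}D_{kl}P$ cancel. Thus $P$ is Markov.

Suppose (A.5) holds, and let $Q$ be the Hessian of $q$ restricted to $V'$. Then
$$\alpha_{hi}+\alpha_{hj}=Q_{ij}+Q_{hi}+Q_{hj}\qquad(ij\in H,\ h\in V').$$
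For $u\in W$, multiply by $u_h$ and sum over $h$ to get $u^\top(\alpha-Q)(e_i+e_j)=0$. Subtracting these equations for two edges with a common endpoint gives $u^\top\alpha v=u^\top Qv$ for all $u,v\in W$. So $\alpha$ is both symmetric and skew-symmetric on $W$, contradicting the claim. ∎

### A.3 Remaining Proofs

**Proof of Theorem 3.** Suppose every set of at most three vertices has a common $H$-neighbor.

For (G1), define $\gamma_{ij}=w_{ik}-w_{jk}$ using any common $H$-neighbor $k$ of $i$ and $j$. By (3.1), the choice of $k$ does not matter. A common $H$-neighbor of $i,j,h$ gives
$$\gamma_{ij}+\gamma_{jh}+\gamma_{hi}=0. \tag{A.6}$$
Hence $\gamma_{ij}=c_i-c_j$ for some $c$, and $c'_k=w_{ik}-c_i$ does not depend on $i\in H(k)$. Symmetry gives $w_{ik}=c_i+c_k'=c_k+c_i'$, so (G1) holds with $z=(c+c')/2$.

For (G2), let $k$ be a common $H$-neighbor of $i,j,h$. Adding (3.2) for the pairs $(i,j)$, $(j,h)$ and $(h,i)$ shows that $\alpha$ also satisfies (A.6) for all triples. Equation (3.2) now reads $2\alpha_{ij}=-\alpha_{ij}$, so $\alpha=0$.

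Three vertices of degree at most $d$ dominate at most $3d+3$ vertices. Thus $m\ge3d+4$ is sufficient.

If $3\le m\le3d+3$, let $G$ consist of three disjoint nonempty cliques $A_1,A_2,A_3$ of size at most $d+1$. In each tetrad, one of the two pairs lies in a single clique. Hence every function of the three totals is Markov. For $i\in A_1$, $j\in A_2$ and $k\in A_3$, the operator $D_{ij}D_{jk}D_{ki}$ annihilates all polynomial clique sums and maps $s_{A_1}^2s_{A_2}$ to $-2$. By Lemma 8, $G$ is not admissible. ∎

**Proof of Corollary 4.** Label the vertices by $\mathbb Z_m$. In no case is $H$ complete bipartite.

For $m=4$, equations (3.2) are vacuous. For $m=5$, they leave $\alpha$ free on the edges of $H$. For $m=6$, a nonzero solution is obtained as follows. Put $\alpha_{ij}=0$ when $i,j$ have equal parity. For even $i$ and odd $j$, put $\alpha_{ij}=1$ if $j=i+3$, and $\alpha_{ij}=-\frac12$ otherwise. So (G2) fails in these three cases.

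For $m=7$, relabel so that $H$ joins vertices that differ by 1 or 2. Equations (3.1) include
$$w_{i,i+2}+w_{i+1,i+3}=w_{i,i+1}+w_{i+2,i+3}.$$
Since 7 is odd, the seven weights $w_{i,i+1}$ determine the others. The weights $z_i+z_j$ already form a seven-dimensional space of solutions, so (G1) holds. On the triangles $\{i,i+1,i+2\}$, equations (3.2) give $\alpha_{i,i+1}=\alpha_{i+1,i+2}=\alpha_{i+2,i}=c$ for one constant $c$. The common neighbors 2 and 6 of the pair $(0,4)$ give $2\alpha_{04}=2c$ and $2\alpha_{04}=0$. Hence $\alpha$ vanishes on the edges of $H$, and then everywhere by (3.2).

For $m=8,9$, no pair dominates, and the dominating triples are the rotations of $\{0,3,6\}$. Identity (A.6) for this triple is the sum of the identities for $(0,3,7)$, $(3,6,7)$ and $(6,0,7)$, none of which dominates. The proof of Theorem 3 therefore applies. For $m\ge10$, Theorem 3 applies directly. ∎

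**Proof of Theorem 5.** (a) Suppose $H$ has a bipartite component with sides $A$ and $B$, where $B$ may be empty. The quadratic polynomial $(s_A-s_B)(1-s)$ contains no monomial $x_ix_j$ with $ij\in H$. It is thus a clique sum that vanishes on $\Delta$ and is not a constant multiple of $1-s$.

Conversely, suppose all components of $H$ are nonbipartite, and let $E$ be the difference of two potentials. By (A.2), $E$ is unchanged by transfers between vertices with a common $H$-neighbor. Hence $E(x)=\varphi(t_1,\dots,t_r)$ for a continuous function $\varphi$, where $t_1,\dots,t_r$ are the totals of the components.

Apply (A.1) with equal steps to an edge in each component. This shows that $\varphi$ is affine in each variable separately. It is therefore a polynomial of degree at most one in each variable, first on boxes and then on its whole convex domain. It vanishes where $\sum_ht_h=1$, so it is divisible by $1-\sum_ht_h$. The quotient has degree zero in every variable and is constant.

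(b) As $4d+3\ge3d+4$, Theorem 3 gives potentials $F_1$ and $F_2$ for $G_1$ and $G_2$. Both are potentials for $G_1\cup G_2$. The complement of this union has minimum degree at least $m-1-2d>m/2$, so it is connected and contains a triangle. By (a), $F_1-F_2$ is a multiple of $1-s$. Thus $F_1$ is both $G_1$-additive and $G_2$-additive, which means that it is $(G_1\cap G_2)$-additive. Lemma 9 gives the factorization, and Lemma 1 gives the Markov property. Intersecting all eligible graphs yields the smallest one.

(c) Split $V$ into two copies $A,B$ of $\mathbb Z_{2d+1}$. Within each copy, let $G_1$ join the pairs at cyclic distance at most $d/2$, and let $G_2$ join the remaining pairs. Both graphs are $d$-regular, and they share no edge. Put $P_r=\sum_{ij\in G_r}\pm x_ix_j$, with the plus sign in $A$ and the minus sign in $B$. On $\Delta$ we have $s_A^2-s_B^2=s_A-s_B$, so
$$2(P_1+P_2)=\sum_{i\in A}(x_i-x_i^2)-\sum_{i\in B}(x_i-x_i^2).$$
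The density proportional to $e^{P_1}$ thus factorizes according to both graphs. Choose $ik\in G_1$ inside $A$ and $jl\in G_2$ inside $B$. Then $D_{ij}D_{kl}P_1=1$, so the density is not Markov with respect to the edgeless graph $G_1\cap G_2$. ∎

**Proof of Theorem 6.** The exponent in (1.1), minus the logarithm of the normalizing constant, is a clique sum $F$ for $G_{\mathbf K}$. Lemma 1 gives the Markov property. For $i\ne k$,
$$\partial_i\partial_kF=-c_a\kappa_{ik}y_iy_k,\qquad y_i=x_i^{a-1}, \tag{A.7}$$
where $c_a=a$ for $a>0$ and $c_0=1$. The power defining $y_i$ is an ordinary power, so $y_i=1$ when $a=1$.

(a) By the proof of Lemma 1, (1.2) holds if and only if
$$\kappa_{ik}y_iy_k-\kappa_{il}y_iy_l-\kappa_{jk}y_jy_k+\kappa_{jl}y_jy_l=0$$
on $\Delta$ for all distinct $i,j\in A$ and distinct $k,l\in B$. The expression is homogeneous in $x$, so it then vanishes on the whole positive orthant. For $a\ne1$, the vector $y$ also ranges over the orthant. Hence all four coefficients are zero. The converse is immediate.

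(b) Suppose $X$ is also Markov with respect to a graph $G$ of maximum degree at most $d$. The proof of Theorem 5(b) shows that $F$ is $G$-additive, so $G_{\mathbf K}\subseteq G$ by (A.7). The same proof shows that the potentials of two eligible parameter pairs with the same distribution differ by a multiple of $1-s$. By (A.7), their off-diagonal entries agree. ∎

**Proof of Corollary 7.** The displayed statement is (1.2) for $A=\{i,j\}$ and $B=\{k,l\}$, so it implies $\kappa_{ik}=0$ by Theorem 6(a). Conversely, let $\kappa_{ik}=0$ and choose $l\in H(i)\setminus\{k\}$. The vertices $k$ and $l$ have at least $m-2d-2\ge2$ common $H$-neighbors. Choosing one of them, $j\ne i$, gives a tetrad $(ij\,|\,kl)$, and Theorem 6 applies. ∎
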